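# SIDE CONSTRAINTS ADD ONLY Õ(K) LINEAR SYSTEM SOLVES TO AN INTERIOR POINT METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a linear program with a structured m × n constraint matrix A, together with K side constraints or K side variables. The standard interior point treatment solves K systems of the form AWAᵀ at every iteration, or Õ(K√m) in all. This paper shows that Õ(√m + K) such solves suffice for the whole run. Up to logarithmic factors, this is the cost of solving the pure problem and forming the Schur complement of the side constraints once.

The method follows a new weighted central path, along which that Schur complement changes slowly. It is randomized and works in real arithmetic. It assumes a bounded feasible region with a known interior point, and it returns an ε-feasible, ε-optimal solution at a cost polylogarithmic in 1/ε and in the conditioning of the data.

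As an application, the equal flow problem with n arcs and K equal flow sets of arbitrary sizes is solved to this accuracy in Õ(√n (n + K²)) operations, on pure or generalized networks. For sparse pure networks this improves the bounds known to us when K lies between √n and n^0.93. For sparse generalized networks it improves them by a polynomial factor whenever K is a positive power of n up to n^0.93.

## KEY WORDS

Linear Programming

Networks With Side Constraints

Equal Flow Problem

Interior Point Methods

## I. INTRODUCTION

Ali, Kennington, and Shetty [2] wanted to solve the equal flow problem at a cost close to that of the underlying network. Their obstacle was the working basis, the K × K matrix through which K side constraints act on the rest of the problem. They avoided it by reoptimizing a sequence of pure problems, and in their experiments 75 side constraints roughly tripled the solution time.

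Their question applies to any structured linear program: must K side constraints multiply the number of structured computations by a factor that grows with K? For interior point methods the answer is no. The increase can be made additive.

### 1.1 Problem Description

Let A be an m × n matrix for which linear systems are cheap, and let K ≥ 1. We consider K side constraints,

$$\text{P1:}\qquad \text{Minimize } c^Tx\quad\text{s.t.}\quad Ax=b,\quad Dx=b',\quad x\ge0,$$

and K free side variables,

$$\text{P2:}\qquad \text{Minimize } c^Tx\quad\text{s.t.}\quad Ax+By=b,\quad x\ge0 .$$

Here D is K × n and B is m × K. Let d be the number of equations, so that d = m + K for P1 and d = m for P2. The equal flow problem is an instance of P2, with one side variable for each set of arcs that must carry a common flow.

The following assumptions involve a number R ≥ 2.

- **(A1)** The matrix A has full row rank. In P1 so does the matrix obtained by stacking A and D, and in P2 the matrix B has full column rank. The singular values of these matrices lie in [1/R, R], and $\|c\|_\infty\le R$.
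- **(A2)** Every feasible x has $\|x\|_\infty\le R$. A feasible point $x^0$ with all entries at least 1/R is given.

For a tolerance 0 < ε < 1, put X = nR/ε. The notation Õ hides powers of log X. Arithmetic operations, square roots, exponentials, logarithms, and Gaussian samples have unit cost.

The structure of A is used only through *pure solves*. Let W be a diagonal matrix with entries between $X^{-O(1)}$ and $X^{O(1)}$, and let $\iota=X^{-O(1)}$ be a prescribed accuracy. We assume access to a symmetric matrix $S_W$ with

$$(1-\iota)(AWA^T)^{-1}\preceq S_W\preceq(1+\iota)(AWA^T)^{-1}.$$

A pure solve is one product of $S_W$ with a vector.

### 1.2 Survey of Related Literature

The model of a structured matrix with side constraints goes back to Charnes and Cooper [7]. Algorithms for one equal flow set, for several sets, and for generalized networks appear in [1], [6], and [23], respectively. With an unrestricted number of pairs, the equal flow problem is as hard as general linear programming [13, 17].

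Interior point codes handle side constraints through a K × K Schur complement [3, 9], formed with K pure solves per iteration. With the Õ(√d) iterations of Lee and Sidford [22], the total is Õ(K√d).

One can instead maintain a preconditioner. Dunagan and Harvey [14] did so by rank one corrections. Vladu [27] carried their method along a central path, obtaining Õ(√(Kν)) gradient queries in dimension K for a strongly self-concordant barrier with parameter ν. This is the closest earlier result that we know. The same accounting, applied to the Schur complement, suggests Õ(√(Kd)) pure solves.

Cutting plane methods [18] use Õ(K) complete optimizations of the pure problem and Õ(K³) further operations. For networks with n arcs and n = O(m), the resulting bounds are as follows.

- Pure networks: Õ(Kn + K³), by recent minimum cost flow algorithms [8, 28].
- Generalized networks: Õ(Kn^{3/2} + K³), by [19].

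General linear programming solvers give about n^2.37 [10].

Several of our tools are borrowed. Weighting a central path by leverage scores, and analyzing it with a mixed norm and an exponential potential, are due to Lee and Sidford [22]. The primal-dual form with regularized, slightly damped scores follows [4]. Differences of leverage scores occur in the theory of optimal design for a subset of parameters [20]. Section III combines the block BFGS update [15], randomized subspace iteration [16], and a batching schedule in the spirit of [10, 21].

### 1.3 Objective of the Investigation

Our objective is to prove the following two results.

**Theorem 1.** *Assume (A1) and (A2). A randomized algorithm for P1 or P2 returns, with probability at least 1 − 1/X, a vector x > 0 with the following properties. It lies within Euclidean distance ε of the set of x-vectors that satisfy the equations, and its cost exceeds the optimum by at most ε. The algorithm uses*

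- *Õ(√m + K) pure solves, involving Õ(√d) different matrices W;*
- *Õ(√m + K) products of vectors with A, with D or B, and with their transposes;*
- *Õ((√m + K)n + √d K²) other operations.*

**Theorem 2.** *Consider a feasible minimum cost flow problem on a pure or generalized network with n arcs and no isolated nodes. Suppose that it has either K disjoint equal flow sets of arbitrary sizes, or K side equations with O(n) nonzero coefficients in total. Let the capacities, the gains, and the absolute values of all other nonzero data lie in [1/U, U].*

*With high probability, in $\sqrt n\,(n+K^2)\log^{O(1)}(nU/\varepsilon)$ operations, one can compute a flow whose cost is at most the optimum plus ε. The flow satisfies the bounds and any equal flow constraints exactly, and the remaining equations with total error at most ε.*

Thus up to √m side constraints cost only a polylogarithmic factor in the number of pure solves. Some term of order K is to be expected, since solving a K × K system given only through products already takes Ω(K) products [5].

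The new ingredient is the choice of weights. Each variable receives an extra weight equal to d/K times its leverage in the Schur complement. These weights sum to d, so the iteration count keeps its order. They reduce the speed of the Schur complement by a factor of √(d/K), so it travels a total distance of only Õ(√K). A matrix that travels this distance can be tracked with Õ(K) products.

The difficulty is that the extra weights are differences of leverage scores. They are not stable under small relative changes of scaling. Proposition 2 shows that they become stable once the ordinary leverage scores are added to them.

## II. THE WEIGHT FUNCTION

Functions and quotients of vectors are taken componentwise, and ∘ denotes the componentwise product. The norm ‖·‖ is Euclidean.

Define subspaces $V_1\subset V_2$ of $\mathbb R^n$ as follows.

- For P1, $V_1$ is the row space of A, and $V_2$ is the sum of the row spaces of A and D. Put $V=V_2$.
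- For P2, $V_2$ is the row space of A, and $V_1=\{A^T\pi: B^T\pi=0\}$. Put $V=V_1$.

In both cases $\dim V_2=d$ and $\dim V_1=d-K$. The feasible set is $\{x\ge0: x-x^0\in V^\perp\}$.

For $\rho\in\mathbb R^n$, let $\Theta=\operatorname{diag}(e^\rho)$. Let $\Pi_1(\rho)$, $\Pi_2(\rho)$, and $\Pi(\rho)$ be the orthogonal projections onto $\Theta V_1$, $\Theta V_2$, and $\Theta V$. The difference $Q=\Pi_2-\Pi_1$ is an orthogonal projection of rank K. Put

$$Z=(I-\Pi_1)\Theta D^T\ \ \text{for P1},\qquad Z=\Theta A^T(A\Theta^2A^T)^{-1}B\ \ \text{for P2}.$$

The columns of Z lie in $\Theta V_2$, are orthogonal to $\Theta V_1$, and are independent. Hence

$$Q=ZH^{-1}Z^T,\qquad\text{where } H=H(\rho)=Z^TZ. \tag{1}$$

The matrix H is the Schur complement. A product with Z, Zᵀ, or H requires one system in $A\Theta^2A^T$.

**Proposition 1.** *Let a dot denote differentiation along $\rho+tr$, and let $\Delta=\operatorname{diag}(r)$. Then*

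$$\dot\Pi_2=E_2+E_2^T,\qquad \dot Q=E+E^T,\qquad \dot H=\pm2Z^T\Delta Z,$$

*where $E_2=(I-\Pi_2)\Delta\Pi_2$ and $E=(I-\Pi_1-\Pi_2)\Delta Q$. The matrix $I-\Pi_1-\Pi_2$ has operator norm at most 1.*

*Proof.* Write $\Pi_i=M(M^TM)^{-1}M^T$, where $\dot M=\Delta M$. Differentiation gives

$$\dot\Pi_i=(I-\Pi_i)\Delta\Pi_i+\Pi_i\Delta(I-\Pi_i).$$

Substituting $\Pi_2=\Pi_1+Q$, we have

$$(I-\Pi_2)\Delta\Pi_2-(I-\Pi_1)\Delta\Pi_1=(I-\Pi_2)\Delta Q-Q\Delta\Pi_1 .$$

Adding the transpose gives the formula for $\dot Q$. The norm bound holds because $I-\Pi_2$ and $\Pi_1$ project onto orthogonal subspaces.

For P1, we have $y^THy=\min_\pi\|\Theta(D^Ty-A^T\pi)\|^2$, and the minimizing residual is Zy. Hence $\dot H=2Z^T\Delta Z$. For P2, differentiating $H=B^T(A\Theta^2A^T)^{-1}B$ gives $\dot H=-2Z^T\Delta Z$. ∎

Let σ(ρ) and τ(ρ) be the diagonals of $\Pi_2(\rho)$ and Q(ρ). Fix 0 < γ ≤ 1/100, to be specified in Section V, and put q = 1 − γ. The *weight function* is

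$$h(\rho)=\sqrt{\frac dn+\sigma(q\rho)+\frac dK\,\tau(q\rho)} .$$

It satisfies $\|h\|^2=3d$.

For a path of positive definite matrices H(t), call $\|H^{-1/2}\dot HH^{-1/2}\|_F$ its *speed*. Its *length* is the integral of its speed.

**Proposition 2.** *Along $\rho+tr$:*

*(i)* $\|\dot h\|\le q\,\|h\circ r\|$;

*(ii)* $|\dot h_j|/h_j\le q\,(|r_j|+2\|h\circ r\|)$ *for every j;*

*(iii) the speed of H(qρ) is at most* $2\sqrt{K/d}\;\|h\circ r\|$.

*Proof.* Evaluate all matrices at qρ, and write k = d/K. We have

$$\|\Delta\Pi_2\|_F^2+k\|\Delta Q\|_F^2=\sum_j(\sigma_j+k\tau_j)r_j^2\le\|h\circ r\|^2 . \tag{2}$$

By Proposition 1,

$$h_j\dot h_j=q\,\big[(E_2)_{jj}+kE_{jj}\big]. \tag{3}$$

(i) Let $\alpha_j$ and $\beta_j$ be the norms of the j-th rows of $E_2$ and E. Since $E_2=E_2\Pi_2$ and $E=EQ$, we have $|(E_2)_{jj}|\le\alpha_j\sqrt{\sigma_j}$ and $|E_{jj}|\le\beta_j\sqrt{\tau_j}$. The Cauchy–Schwarz inequality in (3) gives

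$$\dot h_j^2\le q^2(\alpha_j^2+k\beta_j^2).$$

Sum over j. Since $\|E_2\|_F\le\|\Delta\Pi_2\|_F$ and $\|E\|_F\le\|\Delta Q\|_F$, the claim follows from (2).

(ii) The bracket in (3) equals

$$(\sigma_j+k\tau_j)r_j-(\Pi_2\Delta\Pi_2)_{jj}-k(\Pi_1\Delta Q)_{jj}-k(\Pi_2\Delta Q)_{jj}.$$

The first term has absolute value at most $h_j^2|r_j|$. The second has absolute value at most $\sigma_j\|\Delta\Pi_2\|_F\le h_j^2\|h\circ r\|$. For i = 1, 2, the j-th row of $\Pi_i$ has norm at most $\sqrt{\sigma_j}$, so

$$k\,|(\Pi_i\Delta Q)_{jj}|\le\sqrt{\sigma_j}\,\sqrt{k\tau_j}\,\sqrt k\,\|\Delta Q\|_F\le\tfrac12h_j^2\,\|h\circ r\| .$$

Adding the four bounds proves (ii).

(iii) The matrix $Y=ZH^{-1/2}$ has orthonormal columns, and $YY^T=Q$. The speed is $2q\|Y^T\Delta Y\|_F\le2\|\Delta Q\|_F$. Apply (2). ∎

Replacing qρ by ρ changes little. If $\gamma\|\rho\|_\infty\le1/20$, then each diagonal entry of $\Theta^2$ changes by a factor between $e^{-0.1}$ and $e^{0.1}$. The formulas for $\Pi_2$ and H then give

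$$\sigma(\rho)\le e^{0.2}\sigma(q\rho),\qquad e^{-0.1}H(q\rho)\preceq H(\rho)\preceq e^{0.1}H(q\rho). \tag{4}$$

## III. THE WORKING INVERSE

This section shows how to maintain an approximate inverse of a slowly moving matrix that is available only through products. Put

$$J=\lceil\log_4K\rceil,\qquad \delta=\frac1{100(J+1)},\qquad \theta_j=3(J-j)\delta .$$

Let $H_0,\dots,H_N$ be symmetric K × K matrices with eigenvalues between $X^{-O(1)}$ and $X^{O(1)}$, where $N\le X^{O(1)}$. Suppose that consecutive matrices are joined by a path of length at most ω ≤ δ. Each matrix may depend on all earlier random choices. Put $t_0=\lfloor\delta/\omega\rfloor$.

**ALG 1 WORKING INVERSE AT TIME t**

*Step 0 (Choose Level).* If $t_0$ does not divide t, leave G unchanged and stop. Otherwise let j be the largest integer at most J such that $2^jt_0$ divides t. If j = J, form $H_t$ with K products, set $G\leftarrow H_t^{-1}$, and stop.

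*Step 1 (Find Subspace).* Put $\theta=\theta_{j+1}+\delta$ and

$$p(y)=1+\Big(\frac{y-\cosh\theta}{\sinh\theta}\Big)^{2\ell},$$

where ℓ is a sufficiently large multiple of $\delta^{-1}\log X$. Draw a $K\times4^j$ standard Gaussian matrix Ω, and set $Y\leftarrow p(GH_t)\,\Omega$.

*Step 2 (Update).* With $F=Y(Y^TH_tY)^{-1}Y^T$, set

$$G\leftarrow F+(I-FH_t)\,G\,(I-H_tF).$$

Since p ≥ 1 and $4^j<K$ in Step 1, the matrix Y has full column rank almost surely.

**Proposition 3.** *With probability at least $1-X^{-2}$, the eigenvalues of $GH_t$ lie in $[e^{-0.03},e^{0.03}]$ after every call. The calls use $\tilde O(K+N\omega\sqrt K)$ products with the matrices $H_t$, and $\tilde O(K^{2.5}+N\omega K^2)$ other operations, apart from Step 0's test.*

*Proof.* Let $\lambda_i$ be the eigenvalues of GH. For a threshold $\vartheta\ge0$, define

$$f_\vartheta=\Big(\sum_i(|\log\lambda_i|-\vartheta)_+^2\Big)^{1/2}.$$

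*Effect of moving H.* With G fixed, the derivatives of the numbers $\log\lambda_i$ are the diagonal entries of $H^{-1/2}\dot HH^{-1/2}$ in an orthonormal basis. So $f_\vartheta$ increases by at most the length of the path. The same holds for $\max_i|\log\lambda_i|$.

*Effect of Step 2.* Put $M=H^{1/2}GH^{1/2}$, which has eigenvalues $\lambda_i$. Let P be the orthogonal projection onto the column space of $H^{1/2}Y=p(M)H^{1/2}\Omega$. Step 2 replaces M by

$$P+(I-P)M(I-P).$$

The new eigenvalues are ones, together with the eigenvalues of the compression of M to the kernel of P. By Cauchy interlacing, no $f_\vartheta$ increases.

*Claim.* After a call at level j, we have $|\log\lambda_i|\le\theta_j$ for every i.

We argue by induction on t. The claim is clear at level J, which includes t = 0. Suppose j < J.

The call at time $t-2^jt_0$ had a level greater than j, so it left $f_{\theta_{j+1}}=0$. Since then H has travelled at most $2^j\delta$. Thus $f_{\theta_{j+1}}\le2^j\delta$ now, and at most $4^j$ eigenvalues have $|\log\lambda_i|>\theta$. Call these the *outliers*. The previous update was $t_0$ steps ago, so all eigenvalues satisfy $|\log\lambda_i|\le3J\delta+\delta\le0.03$.

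Let y be a unit vector in the kernel of P. Write y = y′ + y″, where y′ is its component in the outlier eigenspace. Then

$$\Omega^TH^{1/2}p(M)y'=-\Omega^TH^{1/2}p(M)y''.$$

We have 1 ≤ p ≤ 2 on $[e^{-\theta},e^\theta]$, so the right side has norm at most $X^{O(1)}$ with high probability.

An r × r standard Gaussian matrix has least singular value below $\xi/\sqrt r$ with probability at most 2.35ξ [24]. The outlier eigenspace has dimension at most $4^j$ and is independent of Ω. Hence, with high probability, the left side has norm at least $X^{-O(1)}\|p(M)y'\|$ for every y. Therefore $\|p(M)y'\|\le X^{O(1)}$.

An eigenvalue with $|\log\lambda_i|>\theta+\delta$ lies at least δ/2 outside $[e^{-\theta},e^\theta]$. So $p(\lambda_i)\ge(1+\delta)^{2\ell}$ at such an eigenvalue. By the choice of ℓ, the component of y in these eigenspaces has squared norm at most δ/10. It follows that

$$e^{-(\theta+2\delta)}\le y^TMy\le e^{\theta+2\delta}.$$

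Since $\theta+2\delta=\theta_j$, the claim follows. The failure probabilities can be made small enough for a union bound over all calls. Between updates, the bound 0.03 holds as above.

*Cost.* There are $O(1+N\omega/(2^j\delta))$ calls at level j. Each uses $\tilde O(4^j)$ products.

Square matrices of order r can be multiplied and inverted in $O(r^{2.5})$ operations [11]. By partitioning into blocks, a K × K matrix can be multiplied by a K × r matrix in $O(K^2\sqrt r)$ operations. So a call at level j uses $\tilde O(2^jK^2)$ other operations. Summing over j ≤ J proves the bounds. ∎

## IV. THE CENTERING STEP

Put

$$C=\frac{100}\gamma,\qquad\lambda=C\log(6Cn^2),\qquad\eta=\frac\gamma{40\lambda},\qquad\beta=\frac{\gamma\eta}{600\,C\sqrt d}.$$

A *state* is a triple (x, s, μ) of two positive vectors and a positive number. It need not be feasible. Associate with it

$$a=\sqrt{x\circ s/\mu},\qquad\rho=\tfrac12\log(x/s),\qquad z=\log h(\rho)-\log a,\qquad\Phi=\sum_j\cosh(\lambda z_j).$$

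The state is *centered* if $\Phi\le3Cn^2$. A centered state satisfies

$$\|z\|_\infty\le\gamma/100,\qquad\|a\|^2\le4d,\qquad a_j^2\ge1/(2n). \tag{5}$$

For the current a, define the norm

$$\|w\|_a=\|w\|_\infty+C\|a\circ w\|,$$

and let $\|\cdot\|_*$ be its dual norm. Both norms are monotone in the absolute values of the entries. The all-ones vector satisfies $\|\mathbf 1\|_*\le n$ and, in a centered state, $\|\mathbf 1\|_a\le1+2C\sqrt d\le3C\sqrt d$.

Suppose that we know an estimate $\hat z$ with $\|\hat z-z\|_\infty\le\gamma/(40\lambda)$. Put $\hat g=\sinh(\lambda\hat z)$. A *control* is a vector w with

$$\|w\|_a\le\eta,\qquad\hat g^Tw\ge(1-\gamma/10)\,\eta\,\|\hat g\|_* .$$

A control can be found in Õ(n) operations. For each t in a grid of spacing γ/10 in [0, 1], maximize $\hat g^Tw$ subject to $\|w\|_\infty\le t\eta$ and $C\|a\circ w\|\le(1-t)\eta$. Each of these problems is solved by sorting. If $t^*$ is the best value in [0, 1], the grid contains a t with $t\ge(1-\gamma/10)t^*$ and $1-t\ge(1-\gamma/10)(1-t^*)$. So the best of the grid solutions is a control.

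A move to a new state, denoted by primes, is *admissible* if for some control w,

$$\|\log a'-\log a-w\|_a\le\gamma\eta/100,\qquad\|\rho'-\rho\|_a\le(1+\gamma/10)\,\eta . \tag{6}$$

**Proposition 4.** *An admissible move from a centered state leads to a centered state. Moreover, H(qρ) and H(qρ′) are joined by a path of length at most $\frac12\eta\sqrt{K/d}$.*

*Proof.* Follow the segment from ρ to ρ′, with r = ρ′ − ρ. Parts (i) and (ii) of Proposition 2 give

$$\|\dot h/h\|_h\le q(1+2/C)\|r\|_h,$$

where $\|\cdot\|_h$ is defined like $\|\cdot\|_a$, with h in place of a. As long as $\|\log(h/a)\|_\infty\le\gamma/50$, the two norms agree within a factor $e^{\gamma/50}$. Thus

$$\|\dot h/h\|_a\le e^{\gamma/25}(1-\gamma)(1+\gamma/50)(1+\gamma/10)\,\eta\le(1-0.84\gamma)\,\eta .$$

At the start, $\|\log(h/a)\|_\infty\le\gamma/100$, and η < γ/100. So the proviso holds along the whole segment. Part (iii) of Proposition 2 now bounds the length of the path by $3\eta\sqrt{K/d}/C$, which proves the second assertion.

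Integrating the last display and using (6), we obtain

$$z'-z=-w+e,\qquad\|e\|_a\le(1-0.8\gamma)\,\eta .$$

Put $g=\sinh(\lambda z)$ and $\Gamma=\|g\|_*$. Since $\cosh\le|\sinh|+1$, we have $|\hat g_j-g_j|\le(\gamma/20)(|g_j|+1)$. Therefore $\|\hat g-g\|_*\le(\gamma/20)(\Gamma+n)$, and

$$g^Tw\ge(1-\gamma/10)\eta\Gamma-2\eta\|\hat g-g\|_*\ge(1-\gamma/5)\eta\Gamma-\gamma\eta n/10 .$$

It follows that

$$g^T(z'-z)\le-0.6\,\gamma\eta\Gamma+0.1\,\gamma\eta n .$$

Also $\|z'-z\|_\infty\le\|z'-z\|_a\le2\eta$. The remainder in the first order expansion of Φ is therefore at most

$$\lambda^2\sum_j\cosh(\lambda z_j)(z'_j-z_j)^2\le4\lambda^2\eta^2(\Gamma+n)=0.1\,\gamma\lambda\eta\,(\Gamma+n).$$

Altogether,

$$\Phi'-\Phi\le-\gamma\lambda\eta\,(0.5\,\Gamma-0.2\,n).$$

If Γ ≥ n, then Φ does not increase. If Γ < n, then $\Phi\le\Gamma\|\mathbf 1\|_a+n\le n(2+2C\sqrt d)$, and Φ increases by at most n. In both cases $\Phi'\le3Cn^2$. ∎

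The algorithm uses two kinds of moves. Let w be a control.

A *transfer move* is specified by a vector f with $\|f\|_\infty\le\beta$. It sets

$$x'=x\circ e^f,\qquad s'=s\circ e^{2w-f},\qquad\mu'=\mu .$$

A *Newton move* computes v = a ∘ w and p = Π(ρ)v. It chooses any μ′ with $|\log(\mu'/\mu)|\le\beta$, and sets

$$x'=x\circ\Big(\mathbf 1+\frac{2(v-p)}a\Big),\qquad s'=s\circ\Big(\mathbf 1+\frac{2p}a\Big).$$

Since $x/a=\sqrt\mu\,e^\rho$ and $s/a=\sqrt\mu\,e^{-\rho}$, a Newton move satisfies

$$x'-x\in V^\perp,\qquad s'-s\in V. \tag{7}$$

**Proposition 5.** *From a centered state, every transfer move is admissible. If also $\gamma\|\rho\|_\infty\le1/20$, then every Newton move is admissible. This remains true if $\log x'$ and $\log s'$ are each perturbed by a vector of $\|\cdot\|_a$-norm at most γη/400.*

*Proof.* In a transfer move, log a changes by w and ρ changes by f − w. Since $\|f\|_a\le\beta\|\mathbf 1\|_a\le\gamma\eta/200$, condition (6) holds.

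Consider a Newton move. We have $\Pi\preceq\Pi_2$, so (4) and (5) give

$$|p_j|\le\sqrt{\sigma_j(\rho)}\,\|v\|\le1.5\,a_j\|v\| .$$

Also $\|p\|\le\|v\|\le\eta/C$. Hence the relative changes ξ = 2(v − p)/a and ξ′ = 2p/a have $\|\cdot\|_a$-norm at most 5η. Replacing log(1 + ξ) by ξ, or log(1 + ξ′) by ξ′, causes an error of norm at most $25\eta^2\le\gamma\eta/400$.

Apart from these errors and the permitted perturbations, log a changes by

$$w-\tfrac12\log(\mu'/\mu)\,\mathbf 1,$$

whose second term has norm at most γη/400. This proves the first inequality in (6).

Apart from the same errors, ρ changes by (v − 2p)/a. Since I − 2Π is orthogonal, $\|v-2p\|=\|v\|$. Therefore

$$\|(v-2p)/a\|_a\le\|w\|_\infty+3\|v\|+C\|v\|\le(1+3/C)\,\eta .$$

The errors add at most γη/200, so the second inequality in (6) holds. ∎

## V. THE ALGORITHM

By enlarging R, we may assume that X exceeds any fixed constant. Absolute constants $\kappa_1,\kappa_2,\kappa_3$ are chosen below, in this order. Set

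$$\gamma=\frac1{\kappa_2\log X},\qquad\iota=X^{-\kappa_3}.$$

Let $\tilde H(\rho)$ be the matrix obtained from the formula for H(ρ) by putting $S_{\Theta^2}$ in place of $(A\Theta^2A^T)^{-1}$. It is symmetric, and a product with it costs one pure solve.

Every move is prepared as follows.

1. Call ALG 1 on $\tilde H(q\rho)$, with $\omega=\eta\sqrt{K/d}$. Note that ω ≤ δ.
2. Estimate σ(qρ) and τ(qρ) by averaging the squared entries of $\Pi_2(q\rho)\zeta$ and $Q(q\rho)\zeta$ over $O((\lambda/\gamma)^2\log X)$ fresh Gaussian vectors ζ, as in [25]. Let $\hat h$ be the resulting estimate of h.
3. Put $\hat z=\log\hat h-\log a$, and compute a control.

One of $\Pi_1$ and $\Pi_2$ is applied with a single pure solve. The other differs from it by Q, which is applied through (1). Systems in $\tilde H$ are solved by O(log X) steps of Richardson iteration with preconditioner G. By Proposition 3 and (4), the same G serves at both qρ and ρ.

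**ALG 2 INTERIOR POINT ALGORITHM WITH SIDE CONSTRAINTS**

*Step 0 (Initialization).* Estimate h at ρ = 0 as above. Set $x\leftarrow\hat h$, $s\leftarrow\hat h$, and $\mu\leftarrow1$.

*Step 1 (Reach the Feasible Set).* Divide $\log(x^0/x)$ into the least number of equal parts f with $\|f\|_\infty\le\beta$. Make one transfer move for each part, so that $x=x^0$ at the end. Set $c^0\leftarrow s$.

*Step 2 (Install the Cost Vector).* Make Newton moves with $\mu'=e^\beta\mu$ until $\mu\ge X^{\kappa_1}$. In the last of these moves, add $c-c^0$ to s′.

*Step 3 (Optimize).* Make Newton moves with $\mu'=e^{-\beta}\mu$ until μ ≤ ε/(8d). Return x.

**Proof of Theorem 1.** We show by induction on the moves that the state is centered and that all entries of x and s lie between $X^{-O(1)}$ and $X^{O(1)}$. The exponents will depend on $\kappa_1$ only. Choosing $\kappa_2$ large then ensures $\gamma\|\rho\|_\infty\le1/20$.

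*Accuracy of the linear algebra.* Suppose the assertion holds at the current state. By (A1), the eigenvalues of H and of $A\Theta^2A^T$ lie between $X^{-O(1)}$ and $X^{O(1)}$, at both ρ and qρ. Hence $\|\tilde H-H\|\le\iota X^{O(1)}$. Each projection is computed with error at most $\iota X^{O(1)}$ times the norm of its argument. For large $\kappa_3$, this has three consequences.

- By Proposition 4, consecutive matrices $\tilde H(q\rho)$ are joined by a path of length at most ω. So Proposition 3 applies.
- For an orthogonal projection P, the entry $(P\zeta)_j$ is Gaussian with variance $P_{jj}$. Since $h_j^2\ge1/n$, the chi-square tail bound gives $\|\hat z-z\|_\infty\le\gamma/(40\lambda)$ with high probability.
- The error in a Newton move is at most half the perturbation allowed by Proposition 5.

The initial state has ρ = 0 and $\|z\|_\infty\le\gamma/(40\lambda)$, so it is centered. Propositions 4 and 5 preserve centering at each move. The one remaining case, the change of cost vector, is checked below.

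*Bounds in Step 1.* Each entry of x stays between its initial value and the corresponding entry of $x^0$, and $s=a^2/x$. The bounds follow from (5) and (A2). In particular, $\|c^0\|_\infty\le4dR$.

*Bounds in Steps 2 and 3.* Let $\bar c$ be the current cost vector, either $c^0$ or c. Let $e_x$ be the distance from $x-x^0$ to $V^\perp$, and let $e_s$ be the distance from $s-\bar c$ to V. Both are zero after Step 1. By (7), each move increases them by at most $\iota X^{O(1)}$. They therefore remain below any prescribed inverse power of X.

Let $\hat x$ be the point of $x^0+V^\perp$ nearest to x. Since x > 0 and $e_x\le1/R$, the point $(\hat x+x^0)/2$ is feasible. By (A2), $\|x\|_\infty\le2R+1$.

For any feasible $\bar x$, orthogonality of V and $V^\perp$ gives

$$|(x-\bar x)^T(s-\bar c)|\le e_s\|x-\bar x\|+e_x\|s-\bar c\| . \tag{8}$$

Take $\bar x=x^0$. Since $x^Ts\le4d\mu$, we obtain

$$\|s\|/R\le(x^0)^Ts\le4d\mu+X^{O(1)}+e_x\|s\| .$$

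As $e_x\le1/(2R)$, this bounds s from above. Lower bounds on x and s follow from $x_js_j\ge\mu/(2n)$.

*The change of cost vector.* At the end of Step 2, every entry of s is at least $X^{\kappa_1}/(3n(2R+1))$. Also $\|c-c^0\|_\infty\le5nR$. For a sufficiently large absolute constant $\kappa_1$, adding $c-c^0$ uses at most the other half of the perturbation allowed by Proposition 5. This completes the induction.

*The output.* Let $x^*$ be optimal. At termination, (8) gives

$$c^T(x-x^*)=s^Tx-s^Tx^*-(s-c)^T(x-x^*)\le4d\mu+\varepsilon/2\le\varepsilon .$$

Also $e_x\le\varepsilon$. A union bound over the moves gives the stated probability.

*The cost.* The number of moves is $N=O(\beta^{-1}\log X)=\tilde O(\sqrt d)$. Outside ALG 1, each move uses two matrices W, Õ(1) pure solves and products, and Õ(n + K²) other operations.

For ALG 1, we have

$$N\omega=\tilde O(\sqrt d)\cdot\eta\sqrt{K/d}=\tilde O(\sqrt K).$$

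By Proposition 3, all its calls together use Õ(K) products with $\tilde H$ and $\tilde O(K^{2.5})$ other operations. Each such product takes one pure solve, O(1) products with the constraint matrices, and O(n) further operations. Since K ≤ d ≤ m + K, the totals are those of Theorem 1. ∎

## VI. THE EQUAL FLOW PROBLEM

In this section n is the number of arcs. The problem is

$$\text{Minimize } c^Tx\quad\text{s.t.}\quad\mathcal Nx=b,\quad0\le x\le u,\quad x_e=y_i\ \ (e\in\mathcal E_i,\ i=1,\dots,K).$$

Each column of $\mathcal N$ has a 1 at the tail of its arc and the negative of the gain at its head. Pure networks have all gains equal to 1. The problem of [2] is the pure case in which every set $\mathcal E_i$ has two arcs.

We use two published results.

- Suppose that $A_0$ has at most two nonzeros in each column, of opposite signs, and that $M=A_0A_0^T$ is positive definite. A positive diagonal scaling that makes M diagonally dominant can be found in time nearly linear in the size of $A_0$, with polylogarithmic dependence on the condition number [12].
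- For a positive definite, diagonally dominant matrix, a symmetric operator within a factor 1 ± ι of its inverse can be constructed and applied in nearly linear time, with polylogarithmic dependence on 1/ι [26].

Both algorithms are randomized.

**Proof of Theorem 2.** We put the problem in the form P2, using the following nonnegative variables:

- the flow on each arc outside the sets;
- one variable $\xi_i$ for each set, whose cost is the sum of the costs in $\mathcal E_i$ and whose upper bound is the least capacity in $\mathcal E_i$;
- two artificial variables at each node, with columns equal to plus and minus the unit vector of that node, and with a common large cost Λ;
- a slack variable for the upper bound of each variable above.

The equations are the node equations, the equations $\xi_i-y_i=0$, and the upper bound equations. In the node equations, the column of $y_i$ is the sum of the columns in $\mathcal E_i$. Thus

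$$A=\begin{pmatrix}A_0&0\\I&I\end{pmatrix},$$

where each column of $A_0$ has at most two nonzeros, of opposite signs. The matrices A and B have O(n) rows, columns, and nonzeros.

*The assumptions.* The matrix $A_0$ contains an identity matrix of full order. So A contains a square block triangular submatrix with least singular value at least 1/2. The matrix B contains −I. This gives (A1).

For (A2), set the arc flows and the $\xi_i$ to half their upper bounds. Choose artificial values of at least 1 that balance the node equations, and give the artificial variables upper bounds of twice the largest such value. With Λ a sufficiently large polynomial in nU/ε, both assumptions hold for $R=(nU/\varepsilon)^{O(1)}$.

*The pure solves.* Write $W=\operatorname{diag}(W_1,W_2)$. Eliminating the diagonal block $W_1+W_2$ from $AWA^T$ leaves

$$A_0\,W_1W_2(W_1+W_2)^{-1}A_0^T .$$

The two cited results apply to this matrix. Substituting its approximate inverse into the block factorization gives a symmetric $S_W$ of the same relative accuracy. Both the preparation of $S_W$ and a pure solve therefore take Õ(n) operations.

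*The solution.* Apply Theorem 1 with a tolerance that is a sufficiently small power of ε/(nU). The original problem is feasible, so the enlarged problem has no greater optimum. The returned cost then bounds Λ times the sum of the artificial variables by O(nU²). Hence that sum is at most ε/2.

Discard the artificial variables, truncate the other variables at their upper bounds, and assign the flow $\xi_i$ to every arc of $\mathcal E_i$. The result has the stated properties.

*Side equations.* For K side equations, use P1. Omit the $\xi_i$, and give each side equation its own two bounded artificial variables. The stacked matrix again contains a square block triangular submatrix with least singular value at least 1/2. The rest of the argument is unchanged.

In both cases d = O(n), and the number of operations is

$$\tilde O\big((\sqrt n+K)\,n+\sqrt n\,K^2\big)=\tilde O\big(\sqrt n\,(n+K^2)\big),$$

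because $2Kn\le\sqrt n\,(n+K^2)$. ∎

## VII. SUMMARY AND CONCLUSIONS

Under (A1) and (A2), a linear program with K side constraints or K side variables can be solved to high accuracy with Õ(√m + K) linear systems in its structured part. The side constraints are thus paid for once, up to logarithmic factors, instead of at every iteration. The saving comes from choosing the central path so that their Schur complement moves slowly.

For the equal flow problem with K sets, the resulting bound is Õ(√n (n + K²)). On sparse generalized networks with K ≤ √n, this removes a factor of K from the cutting plane bound. On sparse pure networks, it improves the cutting plane bound when K exceeds √n by a polynomial factor.

The results have limits. For pure networks with K ≤ √n, cutting planes combined with nearly linear minimum cost flow remain at least as fast. The analysis counts real arithmetic operations and does not bound the required precision. The solutions are approximate, and integer flows are not treated. No computational tests were made. We do not know whether Õ(√K) pure network problems, with nearly linear work between them, suffice for K equal flow sets.
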